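# Sharp Bounds on the Number of Backups Needed to Find a Stationary Optimal Halting Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an $S$-state branching Markov decision chain with real rewards has a stationary optimal halting policy. Erickson's successive approximations finds one with at most $S^2$ backups, a backup being a maximization over the actions of one state. We show that $S^2/2+o(S^2)$ backups suffice deterministically, and that $S^2/4+o(S^2)$ suffice with high probability. When the number of actions is unrestricted, neither constant can be lowered. This holds even for methods that visit states adaptively and extract any $M$ bits from a state's actions at each visit, for any given $M$. With only $O(S^6M)$ actions, about $S^2/16$ visits are still needed. The bounds count visits to states, not arithmetic operations.

## 1. Introduction

Let a branching Markov decision chain have $S$ states, finitely many actions and real rewards. A policy is *halting* if it extinguishes the population within a bounded time. Call the chain *halting-optimal* if some stationary halting policy is as good as every halting policy from every state. A *backup* finds the best action in one state against a given vector of values. A *sweep* backs up each state once, in the order of the labels.

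Erickson [7] proved that a chain is halting-optimal exactly when successive approximations, started from the value of a stationary halting policy, terminates finitely. In that case $S$ sweeps, or $S^2$ backups, are enough. He also noted that one Gauss–Seidel sweep is enough if the labels make an optimal transition matrix strictly lower triangular. Such a labeling is not known in advance, although label-setting methods can find one under additional hypotheses [12].

This paper asks where between $S$ and $S^2$ the true number of backups lies. How much can be saved by choosing the states adaptively? Can more be saved by using other information about the actions, or by computing more between backups?

The closest earlier results concern shortest paths. Yen [13] halved the number of Bellman–Ford relaxations, and Bannister and Eppstein [3] gained more by labeling the nodes at random, an idea that we borrow. Eppstein [6] and Hu and Kozma [8] gave lower bounds for nonadaptive relaxation, the latter with the sharp deterministic constant. Atalig et al. [2] obtained the right order of magnitude when certain comparisons may guide the relaxations. All these lower bounds restrict the operations allowed. For general algorithms, Chen and Wang [4] showed that a constant fraction of the transition array of a discounted chain may have to be read. Assadi, Karpov and Zhang [1] bounded the rounds of communication needed for linear programs in two variables. These two results do not determine the number of backups.

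Section 3 gives a Gauss–Seidel method that omits states whose values are probably final. It uses $S^2/2+O(S^{7/4}\log S)$ backups. With a random labeling it uses $S^2/4+O(S^{7/4}\log S)$ backups and fails with probability at most $1/S$.

Section 4 shows that both constants are best possible. There a backup is replaced by a *scan*, which may report any $M$ bits about the actions of one state, and computation is free. Deterministic methods need $S(S+1)/2$ scans, and randomized methods need more than $S^2/4-S^{3/2}$. The examples are ordinary discounted chains with a number of actions exponential in a polynomial of $S$ and $\log M$.

Section 5 treats chains whose size is polynomial in $S$ and $M$. The lower bound is then about $S^2/16$ for branching chains and of order $S^2/\log^2S$ for discounted chains. We do not determine the sharp constant for chains of polynomial size.

## 2. Preliminaries

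Write $[n]=\{1,\dots,n\}$. An action $a$ in state $s$ has a real reward $r(s,a)$ and nonnegative transition rates $p(t\mid s,a)$. Its *successors* are the states $t$ with $p(t\mid s,a)>0$. Its *return* at a vector $v$ is

$$r(s,a)+\sum_t p(t\mid s,a)v_t .$$

The sum runs over the successors only, so $v$ may have components $-\infty$. Every affine function with nonnegative coefficients is the return of an action, and we specify actions in that way. A *stop action* has no successors. Let $(\mathcal Rv)_s$ be the largest return at $v$ in state $s$.

A *decision* $\delta$ selects an action in each state. It has a transition matrix $P_\delta$, and using it forever earns the value $v_\delta$. It is halting if and only if the states can be listed so that each comes after its successors under $\delta$ [7, Lemma 3.2]. The next fact is contained in the proof of [7, Theorem 4.2], where part of the argument is credited to Eaves and Veinott.

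**Lemma 2.1. (Optimality Criterion)** *A halting decision $\delta$ gives an optimal halting policy if and only if $\mathcal Rv_\delta=v_\delta$.*

**Proof.** The vector $\mathcal Rv_\delta\ge v_\delta$ is the value of a halting policy, which proves necessity. Conversely, let $v=v_\delta$ be a fixed point. Iterating shows that $v$ is at least the $i$-period income of any policy $(\delta_1,\delta_2,\dots)$ plus $P_{\delta_1}\cdots P_{\delta_i}v$. For a halting policy the last term eventually vanishes. Q.E.D.

Given a finite fixed point $u$ of $\mathcal R$, call an action in state $s$ *tight* if its return at $u$ is $u_s$. A halting decision made of tight actions has value $u$, because its matrix is nilpotent. It is therefore optimal.

We study two tasks.

* **(V)** Find the optimal halting value of a chain known to be halting-optimal.
* **(E)** Decide whether a chain is halting-optimal.

A *backup* of $s$ at $v$ supplies the data of an action attaining $(\mathcal Rv)_s$. A *scan of width $M$* of $s$ supplies the value of an arbitrary $M$-bit function of the list of actions in $s$. A *method* chooses each state, and each vector or function, in the light of all earlier replies. Its computation and storage are unrestricted, and its cost is the worst-case number of backups or scans. A randomized method must be correct with probability at least $2/3$ on each chain considered.

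A backup is a scan whenever an action can be written in $M$ bits. Scans also cover every algorithm that reads the actions of one state at a time and keeps at most $M$ bits between readings, since the reply can be the new contents of its memory.

## 3. Gauss–Seidel Approximations with Omitted States

Start with $v_s=-\infty$ and $U_s=\emptyset$ for all $s$, so that no initial halting policy is needed. In this section every backup is made at the current $v$. If $(\mathcal Rv)_s\le v_s$, a backup of $s$ changes nothing. Otherwise it records the maximizing action $a$ and sets

$$v_s\leftarrow(\mathcal Rv)_s,\qquad U_s\leftarrow\{s\}\cup\bigcup_{t\text{ a successor of }a}U_t .$$

Let $u$ be a finite fixed point of $\mathcal R$. By monotonicity, $v\le u$ at all times. Call $s$ *settled* if $v_s=u_s$. The value, action and set of a settled state never change again.

A *derivation* of $s$ is a list of distinct states ending with $s$, each of which has a tight action whose successors all occur earlier in the list.

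**Lemma 3.1. (Settled States)**

(a) *If $s$ is settled, its recorded action is tight and the successors of that action were settled earlier. Moreover, $U_s$ consists of settled states and can be ordered to form a derivation of $s$.*

(b) *If the sequence of states backed up contains a derivation of $s$ as a subsequence, then $s$ is settled.*

**Proof.** Suppose $s$ becomes settled through an action with return $f$. Then $u_s=f(v)\le f(u)\le u_s$. Thus the action is tight, and $v_t=u_t$ already holds for each successor $t$. By induction, $U_s$ consists of settled states and contains the successors of their recorded actions. Listing it in order of settlement proves (a). Part (b) follows by induction along the derivation. Q.E.D.

Now let the chain be halting-optimal and let $u$ be its optimal halting value. Every state then has a derivation. For each $s$ fix a shortest one, without regard to the labeling, and let $d(s)\le S$ be its length. Say that a labeling has *speed* $\varphi$ if the fixed derivation of $s$ is a subsequence of $t$ sweeps whenever $d(s)\le\varphi(t)$.

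**Lemma 3.2. (Speed of a Labeling)**

(a) *Every labeling has speed $\varphi_1(t)=t$. With probability at least $1-1/S$, a uniformly random labeling has speed*
$$\varphi_2(t)=2t-1-2\sqrt{S\ln S}.$$

(b) *Suppose the labeling has speed $\varphi$ and the backups made so far include $t\ge1$ disjoint sweeps. Then either $v=u$, or some settled state $s$ has $|U_s|>\varphi(t-1)$.*

**Proof.** A list of $d$ distinct states whose labels descend $i$ times is a subsequence of $i+1\le d$ sweeps. This proves the first claim.

Generate a random labeling by ranking independent uniform variables. The number of descents has mean $(d-1)/2$, and altering one variable changes it by at most one. By the bounded differences inequality [10], it exceeds its mean by $y$ or more with probability at most $e^{-2y^2/d}$. Take $y=\sqrt{S\ln S}$ and sum over the $S$ derivations to complete (a).

For (b), suppose $v\ne u$. Then some state was unsettled at the end of sweep $t-1$ (at the start, if $t=1$). Since an optimal decision is halting, one such state $s$ had all its successors under that decision settled. Hence $s$ is settled by the end of sweep $t$. Lemma 3.1(b) gives $d(s)>\varphi(t-1)$, and Lemma 3.1(a) gives $|U_s|\ge d(s)$. Q.E.D.

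Thus, until the work is finished, one of the large sets $U_s$ consists of states that need no more backups. We do not know which one. We let the sets vote and discard those that prove wrong, as in the halving algorithm of learning theory [9].

**Algorithm.** Use either any labeling with $\varphi=\varphi_1$, or a random labeling with $\varphi=\varphi_2$. Put $L=\lceil S^{1/4}\rceil$. Carry out the following *epoch* for $e=0,1,2,\dots$.

1. Put $D_e=\varphi(eL^3-1)$. Form a list $\mathcal C$ with a copy of the current $U_s$ for each $s$ such that $|U_s|>D_e$. Later backups do not alter the copies.
2. Repeat the following *phase* until $L^2$ phases of this epoch have been good.
   * If $\mathcal C$ is empty, leave the epochs and go to the final test.
   * Let $J$ be the set of states that lie in at least $|\mathcal C|/L$ members of $\mathcal C$.
   * Make $L-1$ sweeps omitting $J$, and then one full sweep.
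   * The phase is *good* if no state in $J$ changed its value. Otherwise it is *bad*, and every member of $\mathcal C$ containing a state that changed is deleted.

The *final test* is one more sweep. If $v$ is finite and this sweep changes nothing, return $v$ and the recorded actions. Otherwise report that the chain is not halting-optimal.

**Theorem 3.3. (Upper Bounds)** *With $\varphi=\varphi_\kappa$, where $\kappa=1$ or $2$, the algorithm makes at most*

$$\frac{S^2}{2\kappa}+O(S^{7/4}\log S)$$

*backups on every chain with real rewards. Whatever it returns is a stationary optimal halting policy and its value. On a halting-optimal chain it returns one always if $\kappa=1$, and with probability at least $1-1/S$ if $\kappa=2$.*

**Proof.** We first count backups. A bad phase deletes at least a fraction $1/L$ of $\mathcal C$, and initially $|\mathcal C|\le S$. So an epoch has at most $1+L\ln S$ bad phases, each costing at most $LS$.

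A state outside $J$ contributes less than $1/L$ to the average size of the members of $\mathcal C$. That average exceeds $D_e$, so $|J|\ge D_e-S/L$. A phase therefore costs at most $L(S-D_e)+2S$, and epoch $e$ costs at most

$$L^3(S-D_e)+O(SL^2\log S).$$

Here $S-D_e=S'-\kappa eL^3$ with $S'=S+O(\sqrt{S\log S})$. Once this quantity is nonpositive, $\mathcal C$ is empty and the epochs end. Hence there are $O(S^{1/4})$ epochs, and

$$\sum_{e\ge0}L^3\,(S'-\kappa eL^3)^+\le \frac{S'^2}{2\kappa}+L^3S' .$$

This gives the stated bound.

Suppose the final test succeeds, so that $\mathcal Rv\le v$. Each $v_s$ is a return at an earlier vector, which is at most $v$, so also $\mathcal Rv\ge v$. Apply Lemma 3.1(a) with this fixed point as $u$. The recorded actions are tight and form a halting decision, which is therefore optimal.

Finally, let the chain be halting-optimal with value $u$, and let the labeling have speed $\varphi$. Consider an omitted backup of $s$ in a good phase. Let $w$ be the vector at that moment, and let $w'\ge w$ be the vector at which $s$ is backed up in the closing sweep. Then

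$$(\mathcal Rw)_s\le(\mathcal Rw')_s\le w'_s=w_s .$$

So the omitted backups of all good phases can be inserted without changing the run. After this insertion, $eL^3$ disjoint sweeps precede epoch $e$.

If $e\ge1$ and $v\ne u$ at the start of epoch $e$, then Lemmas 3.2(b) and 3.1(a) put a set of settled states in $\mathcal C$. That set is never deleted. Nor are the empty sets that make up $\mathcal C$ in epoch $0$. Hence the final test is reached only when $v=u$, and it then succeeds. Lemma 3.2(a) completes the proof. Q.E.D.

**Remark.** Besides $v$ and the recorded actions, the algorithm stores $O(S^2)$ bits. Its bookkeeping is polynomial in $S$ and does not depend on the number of actions.

## 4. Optimality of the Constants 1/2 and 1/4

We first describe a search problem and then encode it in a chain. The problem is a form of pointer chasing [11] in which the holder of the next pointer is unknown.

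Fix integers $K\ge h\ge1$ and $N\ge1$, an even integer $n\ge2$, and a finite set of *headings*. A *table* has, under each heading, a list of $N$ pairs from $[n]^2$. Let $\mu$ be the uniform distribution on tables. Generate $K$ tables as follows.

* Put $x_0=1$ and draw *keys* $x_1,\dots,x_h$ independently and uniformly from $[n]$.
* Independently draw distinct $\sigma_1,\dots,\sigma_h\in[K]$. Given its predecessors, $\sigma_j$ takes no value with probability above $1/k_j$, where $k_j$ is a positive integer.
* Let $c_1,\dots,c_h$ be distinct headings, where $c_j$ is a function of $\sigma_1,\dots,\sigma_{j-1}$ and $x_1,\dots,x_{j-2}$.
* Draw $K$ tables independently from $\mu$. For each $j$, overwrite a uniformly chosen entry under $c_j$ in table $\sigma_j$ with the *planted pair* $(x_{j-1},x_j)$.

Let $\mu_j$ be the distribution of table $\sigma_j$ given $(\sigma,x)$. Call the outcome *clean* if, for each $j$, the planted pair is the only entry under $c_j$ in any table whose first coordinate is $x_{j-1}$. Cleanness fails with probability at most $hKN/n$.

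Let $W$ be a sum of independent variables that are uniform on $[k_1],\dots,[k_h]$.

**Lemma 4.1. (Cost of Following the Keys)** *Suppose $\Pr(W>T)\ge\alpha>0$, $N\ge400hTM/\alpha^2$ and $n\ge20hKN/\alpha$. Let a possibly randomized method make $T$ scans of width $M$, each of a single table, and then guess the parity of $x_h$. With probability at least $2\alpha/5$, the outcome is clean and the guess is wrong.*

**Proof.** By conditioning on its random choices, we may assume the method is deterministic. Put $\tau_0=0$. Let $\tau_j$ be the first step after $\tau_{j-1}$ at which table $\sigma_j$ is scanned, or $\infty$ if there is none. Say that table $\sigma_j$ is *asleep* before step $\tau_j$ and *awake* from that step on. All other tables are always asleep.

Let $\mathbb P$ be the joint distribution of $\sigma$, $x$ and the replies. Define a second distribution $\mathbb Q$ by drawing $(\sigma,x)$ as before and generating the replies one at a time. A scan is answered from a table drawn conditionally on that table's earlier replies. The draw uses $\mu$ if the table is asleep, and $\mu_j$ if it is table $\sigma_j$ and awake. If the earlier replies have $\mu_j$-probability zero, we keep using $\mu$.

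*The method does poorly under $\mathbb Q$.* Suppose $\tau_{j-1}<\infty$. Condition on $\sigma_i$ and $x_i$ for $i<j$, and on the replies through step $\tau_{j-1}$. Given $\sigma_1,\dots,\sigma_{j-1}$, these data are independent of $\sigma_j$. So is the continuation of the run in which no further table wakes. The actual run agrees with that continuation until table $\sigma_j$ is selected. Hence $\tau_j-\tau_{j-1}\le q$ has conditional probability at most $q/k_j$ for each integer $q\ge 0$.

It follows that $\tau_h$ is stochastically at least $W$, so $\mathbb Q(\tau_h>T)\ge\alpha$. The key $x_h$ is not used before step $\tau_h$. The guess is therefore wrong with $\mathbb Q$-probability at least $\alpha/2$.

*The two distributions are close.* Let $Y_j$ be the set of tables consistent with the replies that table $\sigma_j$ gave while asleep. Put $\rho_j=\mu_j(Y_j)/\mu(Y_j)$.

Given $(\sigma,x)$, the probability of a sequence of replies factors over the tables under both distributions. Let $Z_j\subseteq Y_j$ be the set of tables consistent with all the replies of table $\sigma_j$. The factor of that table is $\mu_j(Z_j)$ under $\mathbb P$. Under $\mathbb Q$ it is $\mu(Y_j)\mu_j(Z_j)/\mu_j(Y_j)$, provided $\rho_j>0$. If $\rho_j=0$, the factor under $\mathbb P$ vanishes. Tables without a planted pair have equal factors. Thus $\mathbb P=\mathbb Q\prod_j\rho_j$ on the support of $\mathbb Q$, and the total variation distance satisfies

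$$\|\mathbb P-\mathbb Q\|=E_{\mathbb Q}\Big(1-\prod_j\rho_j\Big)^+\le\sum_jE_{\mathbb Q}(1-\rho_j)^+. \tag{1}$$

Table $\sigma_1$ is never scanned while asleep, so $\rho_1=1$. Let $j\ge2$. The replies defining $Y_j$ all precede step $\tau_{j-1}$, and the run before that step uses no key beyond $x_{j-2}$. So under $\mathbb Q$ the pair $(x_{j-1},x_j)$ is uniform and independent of $(c_j,Y_j)$.

Let $\nu$ be the distribution of a uniformly chosen entry under $c_j$ in a table drawn from $\mu(\cdot\mid Y_j)$. Bayes' rule gives $\rho_j=n^2\nu(x_{j-1},x_j)$. Hence $E_{\mathbb Q}[(1-\rho_j)^+\mid c_j,Y_j]$ is the total variation distance of $\nu$ from the uniform distribution.

By subadditivity of entropy, the relative entropies of the $N$ entries with respect to the uniform distribution sum to at most $\ln(1/\mu(Y_j))$. Convexity and Pinsker's inequality [5] then give

$$E_{\mathbb Q}[(1-\rho_j)^+\mid c_j,Y_j]\le\sqrt{\frac{\ln(1/\mu(Y_j))}{2N}}. \tag{2}$$

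Now $\ln(1/\mu(Y_j))$ is the sum, over the sleeping replies of table $\sigma_j$, of minus the logarithm of the conditional probability of the reply. A reply has at most $2^M$ values, so each term has conditional expectation at most $M\ln2$. Therefore

$$\sum_jE_{\mathbb Q}\ln(1/\mu(Y_j))\le TM\ln2 .$$

By (1), (2) and the Cauchy–Schwarz inequality, $\|\mathbb P-\mathbb Q\|\le\sqrt{hTM/N}\le\alpha/20$. Cleanness fails with probability at most $\alpha/20$. Subtracting both from $\alpha/2$ gives the result. Q.E.D.

In each application, the actions of a state depend on at most one table, so a scan of a state can be simulated by a scan of a table. On clean outcomes the correct answer determines the parity of $x_h$. On other outcomes we cut the method off after $T$ scans. The lemma then gives a chain from a clean outcome on which the method errs with probability at least $2\alpha/5$. This exceeds $1/3$ when $\alpha=11/12$.

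If $h=K$ and $\sigma$ is a uniform permutation, we may take $k_j=K-j+1$. Then $W$ has mean $K(K+3)/4$ and variance at most $K^3/12$. Direct calculation and Chebyshev's inequality give

$$\Pr\Big(W=\frac{K(K+1)}2\Big)=\frac1{K!},\qquad \Pr\Big(W>\frac{K^2}4-K^{3/2}\Big)\ge\frac{11}{12}. \tag{3}$$

For the sharp constants we can spend only one state on each key, and returns must be affine with nonnegative coefficients. We store successive keys at rapidly decreasing scales, and let each action test a guess of all the earlier keys and their holders.

**Theorem 4.2. (Sharp Lower Bounds)** *For all $S\ge2$ and $M\ge1$ there is a finite class of $S$-state chains on which each of the tasks (V) and (E) requires*

(a) *at least $S(S+1)/2$ scans of width $M$ by a deterministic method, and*

(b) *more than $S^2/4-S^{3/2}$ such scans by a randomized method.*

*In these chains every state has a stop action with reward zero, and the rates of every action sum to at most $1/2$. There are $(S!\,M)^{O(S)}$ actions, each of which can be written in $O(S^3\log(S!\,M))$ bits.*

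**Proof.** Take $K=h=S$, a uniform permutation $\sigma$, $N=400S^3M(S!)^2$ and $n=20S^2N\,S!$. The headings are $\emptyset$ and the sequences

$$(t_1,z_1,\dots,t_{j-1},z_{j-1},t_j),\qquad 1\le j<S,$$

with distinct $t_i\in[S]$ and with $z_i\in[n]$. Put $c_1=\emptyset$ and $c_{j+1}=(\sigma_1,x_1,\dots,x_{j-1},\sigma_j)$.

*The chain.* Set

$$\eta=\frac1{16n^2},\qquad\varepsilon_i=\eta^{i(i+1)/2},\qquad\lambda_i=\eta^i\varepsilon_i .$$

Then $\lambda_{i+1}\le\varepsilon_{i+1}=\eta\lambda_i$. For a sequence $(t_1,z_1,\dots,t_j,z_j)$, put $p_i=2\eta^iz_i$ and define

$$F_0=0,\qquad F_i(v)=(1-p_i)F_{i-1}(v)+p_iv_{t_i}-\lambda_iz_i^2 .$$

Since $\sum_ip_i\le4n\eta\le1/4$, the coefficients of $F_j$ are nonnegative and sum to at most $1/4$.

State $k$ has a stop action with reward zero, and the following actions read from table $k$.

* Each pair $(1,y)$ under $\emptyset$ gives a stop action with reward $\varepsilon_1y$.
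* Each pair $(z_j,y)$ under a heading $(t_1,z_1,\dots,t_j)$ with $k\notin\{t_1,\dots,t_j\}$ gives an action with return $F_j(v)+\varepsilon_{j+1}y$.

*Its value.* Suppose the outcome is clean, and define

$$C_j=\sum_{i\le j}\lambda_ix_i^2,\qquad u_{\sigma_j}=C_{j-1}+\varepsilon_jx_j .$$

For $l>i$ we have

$$u_{\sigma_l}-C_{i-1}\le2n^2\lambda_i+n\varepsilon_{i+1}\le3n^2\eta\,\varepsilon_i\le\varepsilon_i/2 . \tag{4}$$

We claim that in each state $k$ the action given by the planted pair has return $u_k$ at $u$, and that all other returns are smaller. For stop actions this follows from cleanness and $u>0$.

For any other action put $G_i=C_i-F_i(u)$. Then $G_0=0$ and

$$G_i=(1-p_i)G_{i-1}+g_i,\qquad g_i=\lambda_i(x_i^2+z_i^2)-p_i(u_{t_i}-C_{i-1}).$$

Write $t_i=\sigma_l$. There are three cases.

* If $l=i$, then $g_i=\lambda_i(x_i-z_i)^2$.
* If $l>i$, then (4) gives $g_i\ge\lambda_i(x_i^2+z_i^2-z_i)\ge\lambda_i$.
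* If $l<i$, then $u_{t_i}-C_{i-1}\le n\varepsilon_l$, so $g_i\ge-2n^2\eta^i\varepsilon_l$.

Suppose first that $(t_i,z_i)=(\sigma_i,x_i)$ for all $i\le j$. By cleanness the pair is the planted one, so $k=\sigma_{j+1}$ and $y=x_{j+1}$. Also $G_j=0$, so the return is $C_j+\varepsilon_{j+1}x_{j+1}=u_k$.

Otherwise let $m$ be the first index with $(t_m,z_m)\ne(\sigma_m,x_m)$. By distinctness, none of $t_m,\dots,t_j,k$ lies in $\{\sigma_1,\dots,\sigma_{m-1}\}$. Hence $g_i=0$ for $i<m$, $g_m\ge\lambda_m$, and $g_i\ge-2n^2\eta^i\varepsilon_m$ for $i>m$. Each $g_i$ enters $G_j$ with a weight between $3/4$ and $1$, so

$$G_j\ge\tfrac34\lambda_m-4n^2\eta^{m+1}\varepsilon_m=\tfrac12\lambda_m .$$

The return at $u$ is therefore

$$C_j-G_j+\varepsilon_{j+1}y\le C_m+\big(2n^2\eta+n\eta-\tfrac12\big)\lambda_m<C_m .$$

Now $k=\sigma_l$ for some $l\ge m$. If $l>m$, then $u_k\ge C_m$ by definition. If $l=m$, the same holds because $\varepsilon_mx_m\ge\lambda_mx_m^2$. This proves the claim.

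*Task (V).* The planted action in state $\sigma_j$ has successors $\sigma_1,\dots,\sigma_{j-1}$. Thus the planted actions form a tight halting decision, and $u$ is the optimal halting value. By (4), $u_{\sigma_1}>\dots>u_{\sigma_S}$. So $u$ determines $\sigma$, and then $x_1,\dots,x_S$ in turn. Apply Lemma 4.1 and (3), with $\alpha=1/S!$ for (a) and $\alpha=11/12$ for (b).

*Task (E).* Modify the actions with $j=S-1$ and $y$ odd, replacing the return $f(v)$ in state $k$ by $\frac34f(v)+\frac14v_k$. The rates of each action sum to less than $1/2$, so $\mathcal R$ has only one finite fixed point. That point is still $u$, and the planted actions are still the only tight ones. The planted action in $\sigma_S$ now has $\sigma_S$ as a successor exactly when $x_S$ is odd. By Lemma 2.1, the modified chain is halting-optimal exactly when $x_S$ is even, and Lemma 4.1 applies as before.

The required class consists of the original and modified chains from clean outcomes. Q.E.D.

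**Corollary 4.3. (Number of Backups)** *Consider all $S$-state chains with real rewards and finitely many actions. For each of (V) and (E), the least worst-case number of backups is $S^2/2+O(S^{7/4}\log S)$ for deterministic methods and $S^2/4+O(S^{7/4}\log S)$ for randomized methods.*

**Proof.** In Theorem 4.2 take $M$ to be a large constant times $S^5$. Then every action fits in $M$ bits, so a backup is a scan. Theorem 3.3 gives the upper bounds. Q.E.D.

**Remark 1.** The lower bounds allow backups at arbitrary vectors and free computation. Thus exact policy evaluation, or solving the linear program formed from all actions found so far, cannot improve the constants.

**Remark 2.** Given a labeling that makes an optimal transition matrix strictly lower triangular, $S$ more backups solve (V). Finding such a labeling therefore has the same leading cost as solving the chain.

## 5. Chains with Polynomially Many Actions

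The number of actions falls sharply if two states hold each key. They store a point of a parabola, and an action tests the key with a tangent line. In both proofs below we apply Lemma 4.1 with

$$\alpha=11/12,\qquad T\le K^2,\qquad N=500K^3M,\qquad n=22K^2N .$$

The headings are $\emptyset$ and the pairs $(j,t)\in[h-1]\times[K]$, with $c_1=\emptyset$ and $c_{j+1}=(j,\sigma_j)$. Table $k$ supplies the actions of two states $a_k$ and $b_k$. Every state also has a stop action with reward zero.

**Theorem 5.1. (Branching Chains)** *Let $S$ be even and $M\ge1$. A randomized method for (V) needs more than $S^2/16-S^{3/2}$ scans of width $M$ on branching chains with $O(S^6M)$ actions, at most two successors per action, and integer data of $O(\log(SM))$ bits.*

**Proof.** Take $K=h=S/2$, a uniform permutation $\sigma$, and $q=Kn$. For each pair $(x,y)$ under $(j,t)$ in table $k$, put

$$w=(j-1)n+x,\qquad w'=jn+y,\qquad \ell(v)=2w\,v(a_t)+v(b_t)-w^2-q^2 .$$

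Give $a_k$ and $b_k$ actions with respective returns

$$w'+q^2\ell(v)\qquad\text{and}\qquad q^2-w'^2+q^2\ell(v).$$

For each pair $(1,y)$ under $\emptyset$, give them stop actions with rewards $y$ and $q^2-y^2$. There are $O(K^3N)$ actions in all.

Put $w_j=(j-1)n+x_j$, and define $u(a_{\sigma_j})=w_j$ and $u(b_{\sigma_j})=q^2-w_j^2$. Then $u\ge0$. If $t=\sigma_l$, then $\ell(u)=-(w-w_l)^2$. This vanishes if $(t,x)=(\sigma_j,x_j)$. Otherwise it is at most $-1$, and both returns are at most zero.

On a clean outcome only planted pairs make $\ell(u)$ vanish. The planted actions have returns equal to the components of $u$ and form a halting decision. So $u$ is the optimal halting value. Its largest $a$-component determines $x_K$, and Lemma 4.1 and (3) finish the proof. Q.E.D.

**Remark.** In these chains all states have the same number of actions, to within one. A method that reads a whole list at each scan therefore reads $\Omega(S)$ times as many numbers as the chain contains. In this model, Erickson's product of the number of states and the size of the data has the right order.

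The preceding proof uses large rates. With rates summing to less than one, we must again store the keys at decreasing scales. An action could then gain by reading an old, large key in place of the current one. Theorem 4.2 prevented this by naming all the earlier holders. The next proof uses extra states to record them.

**Theorem 5.2. (Discounted Chains)** *For all large $S$ and all $M\ge1$, a randomized method for (V) needs $\Omega(S^2/\log^2S)$ scans of width $M$ on chains with $O(S^7M)$ actions, data of $O(S^2\log(SM))$ bits, and rates summing to at most $1/2$ for each action.*

**Proof.** Let $K=2^D$ be the largest power of two with $10K\le S$, and put $h=\lfloor K/D^2\rfloor$.

*The order.* Halving $[K]$ repeatedly gives $2^i$ *blocks of depth $i$* for $0\le i\le D$. For $1\le i\le D$, divide the positive integers into consecutive *periods of depth $i$*, each of length $L_i=\lceil2^i/(8D)\rceil$.

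Choose $\sigma_j$ uniformly among the unused indices that obey the following rule: if $l<j$ lie in one period of depth $i$, then $\sigma_l$ and $\sigma_j$ lie in different blocks of depth $i-1$. The number of excluded indices is at most

$$h+\sum_{i=1}^D(L_i-1)\frac K{2^{i-1}}\le h+\frac K4\le\frac K2 .$$

So we may take $k_j=K/2$. For $h\ge16$, Chebyshev's inequality gives $\Pr(W>hK/8)\ge11/12$.

A *box* is a product $B\times I$ of a block and a period $I\subseteq[h]$ of the same depth $i\ge1$. There are at most $\sum_i2^ih/L_i\le8K$ boxes. By the rule, each contains at most one of the points $(\sigma_l,l)$.

For $j\in[h]$ and $t\in[K]$, let $\mathcal B(j,t)$ consist of the boxes $B\times I$ such that $I$ ends before $j$ and $B$ is the sibling of a block containing $t$. These boxes are disjoint, number at most $Dh\le K$, and contain no point with first coordinate $t$.

If $t=\sigma_j$, they cover every $(\sigma_l,l)$ with $l<j$. To see this, let $i$ be the first depth at which $\sigma_l$ and $\sigma_j$ lie in different blocks. The rule forces the period of depth $i$ containing $l$ to end before $j$.

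*The chain.* Add a state $f_\beta$ for each box $\beta$, and add states with only a stop action to bring the total to $S$. Put

$$\theta=\frac1{4n^2K},\qquad\eta=\frac{\theta}{3n^2},\qquad\varepsilon_1=1,\qquad\varepsilon_{j+1}=\eta^j\varepsilon_j,$$

and define

$$\ell_{jtx}(v)=\frac{2x\,v(a_t)+v(b_t)}{\varepsilon_j}-x^2-n^2+\frac{\theta}{\varepsilon_{j+1}}\Big(\sum_{\beta\in\mathcal B(j,t)}v(f_\beta)-\sum_{l<j}\varepsilon_{l+1}\Big).$$

Provide actions with return $\varepsilon_{j+1}\big(w+n^2\ell_{jtx}(v)\big)$ as follows.

* For each pair $(x,y)$ under $(j,t)$ in table $k$, state $a_k$ has one with $w=y$, and state $b_k$ has one with $w=n^2-y^2$.
* For each $(t,j)\in\beta$ and $x\in[n]$, state $f_\beta$ has one with $w=1$.

Each pair $(1,y)$ under $\emptyset$ in table $k$ gives $a_k$ and $b_k$ stop actions with rewards $y$ and $n^2-y^2$.

The rates of an action sum to at most $3n^3\eta+n^2\theta K\le1/2$. There are $O(K^3N+DhKn)=O(S^7M)$ actions, and each datum has $O(h^2\log n)$ bits.

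*Its value.* Define

$$u(a_{\sigma_j})=\varepsilon_jx_j,\qquad u(b_{\sigma_j})=\varepsilon_j(n^2-x_j^2),\qquad u(f_\beta)=\varepsilon_{l+1}\ \text{ if }(\sigma_l,l)\in\beta,$$

and let all other components be zero. The last term of $\ell_{jtx}(u)$ is never positive. There are three cases.

* If $t=\sigma_j$, the last term vanishes, and $\ell_{jtx}(u)=-(x-x_j)^2$.
* If $t=\sigma_l$ with $l<j$, the first term is at most $3n^2\varepsilon_l/\varepsilon_j$. The point $(\sigma_l,l)$ is not covered, so the last term is at most $-\theta\varepsilon_{l+1}/\varepsilon_{j+1}\le-3n^2\varepsilon_l/\varepsilon_j$.
* For any other $t$, the first term is at most $3n^2\eta\le1$.

Thus $\ell_{jtx}(u)=0$ if $(t,x)=(\sigma_j,x_j)$. Otherwise $\ell_{jtx}(u)\le-1$ and the return is at most zero. It follows that $\mathcal Ru=u$ on a clean outcome.

Choose the planted actions in $a_{\sigma_j}$ and $b_{\sigma_j}$. Choose the action indexed by $(\sigma_j,j)$ and $x_j$ in each box containing $(\sigma_j,j)$. Stop in all remaining states. These actions are tight.

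List the remaining states first. Then, for $j=1,\dots,h$, list $a_{\sigma_j}$, $b_{\sigma_j}$ and the boxes containing $(\sigma_j,j)$. Every state follows its successors, so the decision is halting and $u$ is the optimal halting value. Its smallest positive $a$-component is $\varepsilon_hx_h$. By Lemma 4.1, more than $hK/8=\Omega(S^2/\log^2S)$ scans are needed. Q.E.D.
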